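# Steer, Track, Test: Minimax Type II Error for Steered Detection of LLM-Generated Texts

Claude

*Autonomous unpublished manuscript*

## Abstract

The Steer-to-Detect (S2D) method of Liang and Li detects LLM-generated text by steering the hidden states of an observer model, tracking two class prototypes, and calibrating a linear test. Its power guarantee, proved under a von Mises–Fisher model with concentration $\kappa$, is additive, needs a margin condition and a warm start, and hides a factor $e^{2\kappa}$. For the same detector and model, we bound the *ratio* of its Type II error to that of the oracle test. The bound has universal constants, needs no margin condition, and covers random initialization. The stochastic term improves from $\sqrt\rho$ to $\rho$ in the averaging coefficient, and the tuned rate improves from $\eta^{2/5}$ to $\eta^{2/3}$ in the steering step size. We also prove a minimax lower bound. At any fixed level, for class means at most $120^\circ$ apart and bounded relative error, it matches the upper bound jointly in dimension, concentration, separation, batch size, drift and calibration size.

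## 1 Introduction

A detector of machine-generated text should rarely accuse a human author, and subject to that constraint it should miss as little as possible. Hidden representations of large language models (LLMs) are effective features for this task [1, 2]. The S2D method of Liang and Li [1] improves these features by learning a steering vector with step size $\eta$. While the features move, it follows the two class means by an exponential moving average (EMA) with coefficient $\rho$. It then sets a threshold from $n$ human-written texts.

The main theorem of [1] (Theorem 3.3 there) assumes von Mises–Fisher (vMF) features. After $t\le T$ iterations, it bounds the excess Type II error over the oracle likelihood-ratio test, with probability $1-2\delta$, by

$$
\mathcal O\left(\Big((1-c\rho)^t+\sqrt{\rho\log(4T/\delta)}+\eta^2/\rho^2\Big)^{\frac{1+\bar\gamma}{2}}+\sqrt{\frac{\log(2/\delta)}{n}}+\frac1n\right). \tag{1}
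$$

Here $\bar\gamma$ is an assumed margin exponent. The vMF score has a positive density at the threshold, so $\bar\gamma\le1$.

Three things limit (1). Its constant contains $e^{2\kappa}$, so it deteriorates as the classes become more concentrated. It is additive, so it says little when the oracle error is already small. It also requires prototypes initialized within distance $1/4$ of the truth, whereas the algorithm draws them uniformly from the sphere. We therefore ask: ***By what factor does S2D fall short of the oracle, and can any calibrated detector do better?***

**Our Contributions.** Theorem 3.2 bounds the log-ratio of the two Type II errors with universal constants. It holds in every dimension $d\ge3$, at every level $\alpha\le1/2$, and for every concentration and class separation. The main step is an exact formula for the change in power when a linear test is rotated at a fixed level. This formula replaces the margin condition.

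Theorem 3.3 gives the corresponding minimax rate over all detectors with distribution-free Type I control, and shows that tuned S2D attains it after a burn-in. In particular, the exponent in $\eta^{2/3}$ cannot be improved under the drift assumption of [1]. Table 1 summarizes the comparison.

**Table 1: Guarantees for S2D under the vMF model.**

| | Liang and Li [1], best case $\bar\gamma=1$ | This paper |
|---|---|---|
| Error measure | difference | ratio, hence also difference |
| Margin condition | assumed | not needed |
| Initial prototypes | within distance $1/4$ | within angle $120^\circ$ |
| Hidden constant | contains $e^{2\kappa}$ | universal |
| Stochastic term | $\sqrt{\rho\log(T/\delta)}$ | $\rho\log(1/\delta)$ |
| Tuned estimation error | $\eta^{2/5}$, up to logarithms | $\eta^{2/3}$ |
| Lower bound | none | Theorem 3.3 |

### 1.1 Related Works

**LLM-generated Text Detection.** RepreGuard [2] uses unsteered hidden states. Error guarantees for another passive detector appear in [3], and the power lost to calibration in watermark detection is studied in [4]. The closest work is [1], from which we take the detector, the model and the drift assumption.

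**Neyman–Pearson Classification.** The margin-based analysis behind (1) goes back to Tong [5]; see also [6, 7]. Order-statistic calibration is standard [8, 9], and we claim no novelty for Proposition 3.1. For stationary Gaussian classes, Wang et al. [10] bound the excess Type II error of a specific linear rule, and [11, 13] give minimax rates for the excess misclassification risk. Gaussian error probabilities have a closed form, whereas the shape of a vMF projection changes with its direction. Our lower bound reduces excess error to a distance between classifiers, an idea used in [11, 12].

**Tracking under Drift.** The trade-off between noise and lag, with its exponent $2/3$, is known for strongly convex or contractive problems [14, 16]. Our tracking proof combines the Taylor expansion of [1] with the moment generating function recursion of Harvey et al. [15] and Cutler et al. [14]. The normalized EMA is not a global contraction, so we add a geometric estimate that remains valid far from the target.

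## 2 Setting: The S2D Detector

**Problem Formulation.** A steering vector $\mathbf v$ defines a feature map $z_{\mathbf v}$ from texts to $\mathbb S^{d-1}$. Class $y=0$ is human-written and class $y=1$ is LLM-generated. Let $P_\mu$ be the vMF law, with density proportional to $e^{\kappa\mu^\top z}$. Its mean is $A\mu$, where $A=I_{d/2}(\kappa)/I_{d/2-1}(\kappa)$.

Throughout, $d\ge3$, $\kappa>0$ and $0<\alpha\le1/2$. We write $\Pi(x)=x/\|x\|$, with $\Pi(0)$ a fixed unit vector. The constants $c,C>0$ are universal, and $c_\alpha,C_\alpha>0$ depend only on $\alpha$. They may change from line to line.

### 2.1 Phase I: Steering and Prototype Tracking

At iteration $t$, let $\bar z_{y,t}$ be the mini-batch mean of the class-$y$ features under $\mathbf v_t$. For $\rho\in(0,1]$, the prototypes follow

$$
\widehat\mu_{y,t+1}=\Pi\big((1-\rho)\widehat\mu_{y,t}+\rho\,\bar z_{y,t}\big). \tag{2}
$$

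The steering vector takes a gradient step of size $\eta$. As in [1], this step enters the analysis only through a drift bound.

**Assumption 1 (vMF Model and Fresh Batches).** For every $\mathbf v$, the class-$y$ features have law $P_{\mu_y(\mathbf v)}$. Write $\mu_{y,t}=\mu_y(\mathbf v_t)$. The history $\mathcal F_t$ determines $\mathbf v_t$, the current prototypes and the class counts of the next batch. Given $\mathcal F_t$, the vector $\bar z_{y,t}$ is the mean of at least $b\ge1$ independent draws from $P_{\mu_{y,t}}$.

**Assumption 2 (Drift and Initialization).** For both classes,

1. $\|\mu_{y,t+1}-\mu_{y,t}\|\le\nu:=C_\mu\eta$ for all $t$;
2. $\widehat\mu_{y,0}^\top\mu_{y,0}\ge-1/2$.

These are the model and drift conditions of [1], with a weaker initialization. A coordinate of a uniform unit vector is sub-Gaussian with variance proxy $1/d$. Uniform prototypes therefore satisfy Assumption 2(2) with probability at least $1-2e^{-d/8}$, while they satisfy the warm start of [1] with probability at most $e^{-d/3}$.

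### 2.2 Phase II: The Calibrated Test

Let $\widehat w_t=\Pi(\widehat\mu_{1,t}-\widehat\mu_{0,t})$. Let $Z_1,\dots,Z_n$ be the features under $\mathbf v_t$ of i.i.d. human-written texts that are independent of training. The detector is

$$
\widehat\phi_t(z)=\mathbf 1\{\widehat w_t^\top z>\widehat\tau\},\qquad
\widehat\tau=\inf\big\{\tau:\#\{i:\widehat w_t^\top Z_i>\tau\}\le n\alpha\big\}. \tag{3}
$$

A test $\phi:\mathbb S^{d-1}\to[0,1]$ has Type II error $\beta_t(\phi)=\int(1-\phi)\,dP_{\mu_{1,t}}$. We assume $\Delta_t:=\|\mu_{1,t}-\mu_{0,t}\|>0$. The oracle is the level-$\alpha$ likelihood-ratio test of $P_{\mu_{0,t}}$ against $P_{\mu_{1,t}}$, and $\beta_t^\star$ is its Type II error.

## 3 Theoretical Analysis

We treat the realized level first, then the Type II error, and finally its optimality. The proofs are in Appendix A.

**Type-I Error Control.** Let $\widehat\alpha$ be the population Type I error of (3). We need multiplicative control of this quantity.

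**Proposition 3.1 (Calibration).** *Condition on training, let $\ell>0$, and put $\varepsilon=\sqrt{\ell/(n\alpha)}$.*

1. *If $n\alpha\ge\ell$ and the null score has a continuous law, then $\widehat\alpha\ge\alpha e^{-3\varepsilon}$ with probability at least $1-e^{-\ell}$.*
2. *Suppose $n\alpha\ge8\ell$, and replace $\alpha$ in (3) by $\alpha^-=\alpha(1-\sqrt2\,\varepsilon)$. Then, for any null law, $\widehat\alpha\le\alpha$ with probability at least $1-e^{-\ell}$.*

We call the threshold in part 2 *conservative*.

**Excess Type-II Error.** Define

$$
D_t=\sqrt{\kappa A}\,\Delta_t,\qquad
\lambda=\frac{\rho A}{1-\rho+\rho A}\in[\rho A,\rho],\qquad
\Lambda=1+\frac{\log(1/\alpha)}{d}.
$$

Here $D_t$ is the signal strength: the Kullback–Leibler divergence between the classes is $D_t^2/2$. The number $\lambda$ is the effective step size of (2), and it ranges over $(0,1]$ as $\rho$ does.

**Theorem 3.2 (Relative Type-II Error).** *There are universal constants $c_0,C>0$ with the following property. Let Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and put $\ell=\log(3/\delta)$. Suppose $n\alpha\ge\ell$ and $1\le t\le\exp(c_0b\kappa A/\lambda)$. Then, with probability at least $1-\delta$,*

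$$
\log\frac{\beta_t(\widehat\phi_t)}{\beta_t^\star}\le C(1+D_t)\Bigg[\underbrace{\Lambda\min\Big\{D_t,\frac{\mathcal E_t^2}{D_t}\Big\}}_{\text{Estimation Error}}+\underbrace{\sqrt{\frac{\ell}{n\alpha}}}_{\text{Calibration Error}}\Bigg], \tag{4}
$$

*where*

$$
\mathcal E_t^2=\kappa A\,e^{-\lambda t/32}+\frac{\lambda(d+\ell)}{b}+\frac{\kappa A\,\nu^2}{\lambda^2}.
$$

*If $n\alpha\ge8\ell$, the same conclusion holds for the conservative threshold.*

Since $\beta-\beta^\star\le\beta\log(\beta/\beta^\star)$, the right side of (4) also bounds the additive excess. To compare with (1), fix $d,\kappa,\alpha$ and keep $\Delta_t$ away from zero. The margin condition of [1] forces the latter, because the oracle log-likelihood ratio ranges over an interval of length $2\kappa\Delta_t$. Then (4) gives

$$
\beta_t(\widehat\phi_t)-\beta_t^\star\le\mathcal O\Big(e^{-A\rho t/32}+\rho\,\ell+\eta^2/\rho^2+\sqrt{\ell/n}\Big).
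$$

The choice $\rho\asymp\eta^{2/3}$ gives a steady-state estimation error of order $\eta^{2/3}$. The best choice in (1) gives $\eta^{2/5}$. Our horizon condition has the same form as the one in [1], which requires $\rho\log(T/\delta)$ to be small.

The ratio is most informative for strong signals. Lemma A.6(b) below gives

$$
\beta_t^\star\le\exp\Big(-\tfrac12\big(D_t-\sqrt{2\log(1/\alpha)}\big)_+^2\Big).
$$

By (4), S2D stays within a factor $1+o(1)$ of this exponentially small error once $\Lambda\mathcal E_t^2\to0$ and $D_t^2\ell/(n\alpha)\to0$.

**Minimax Optimality.** Fix $\Delta\in(0,2]$, $\nu\ge0$ and $t\ge1$, and put $D=\sqrt{\kappa A}\,\Delta$. Let $\mathcal M$ be the set of deterministic paths $(\mu_{0,s},\mu_{1,s})_{0\le s\le t}$ that satisfy the drift bound and have $\Delta_t=\Delta$.

A *procedure* observes $b$ independent draws from $P_{\mu_{y,s}}$ for each $y$ and each $s<t$, together with $n$ independent calibration draws from a law $Q$. It may know $\kappa,\Delta,\nu$, and it returns a test $\phi$. We call it *valid* if

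$$
\Pr\big(\mathbb E_Q\phi>\alpha\big)\le1/10\quad\text{for every path in }\mathcal M\text{ and every law }Q.
$$

This is the distribution-free guarantee of Proposition 3.1(2). Power is evaluated with $Q=P_{\mu_{0,t}}$. Define

$$
\mathcal E_\star^2=\min_{m\in\{1,\dots,t\}}\Big\{\frac{d}{bm}+\kappa A\nu^2m^2\Big\},\qquad
\mathfrak r=(1+D)\min\Big\{D,\ \frac{\mathcal E_\star^2}{D}+\frac1{\sqrt n}\Big\}.
$$

**Theorem 3.3 (Minimax Rate).**

1. *Let $\Delta\le\sqrt3$. For every valid procedure there is a path in $\mathcal M$ on which, with probability at least $1/3$,*
$$
\log\big(\beta_t(\phi)/\beta_t^\star\big)\ge c_\alpha\min\{1,\mathfrak r\}.
$$
2. *Let $n\alpha\ge32$. There is a valid procedure such that, on every path in $\mathcal M$, with probability at least $9/10$,*
$$
\log\big(\beta_t(\phi)/\beta_t^\star\big)\le C_\alpha\mathfrak r.
$$
3. *Let $n\alpha\ge32$, $\nu>0$ and $D\ge n^{-1/2}$. Run S2D with $\lambda=\min\{1,(b\kappa A\nu^2/d)^{1/3}\}$ and the conservative threshold for $\ell=\log30$. This procedure is valid. Under Assumption 2(2), it satisfies the bound of part 2 whenever*
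$$
\frac{32}{\lambda}\log\frac{b\kappa A}{\lambda d}\le t\le\exp(c_0b\kappa A/\lambda).
$$

Thus, for $\Delta\le\sqrt3$, $n\alpha\ge32$ and $\mathfrak r\le1$, the minimax excess Type II error has order $\beta_t^\star\,\mathfrak r$, with constants that depend only on $\alpha$. For a fixed model and small $\eta$, this order is $\eta^{2/3}+t^{-1}+n^{-1/2}$.

## 4 Discussion

Under the vMF model, the power loss of S2D is governed by the signal strength, the tracking error and the calibration size. The detector needs neither a margin condition nor a warm start, and with a tuned EMA coefficient it is rate optimal in the range described above.

Some questions remain open. The lower bound is not sharp in $\alpha$, excludes class means more than $120^\circ$ apart, and does not determine the log-ratio when $\mathfrak r$ is large. It ranges over all paths allowed by the drift assumption and concerns procedures that encode each training text once. Re-encoding old texts, or using more structure of the steering dynamics, could do better. Finally, as in [1], we assume fresh mini-batches and compare with the oracle at the current steering vector.

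## A Deferred Proofs

When the time is fixed, we drop its index and write $P_y=P_{\mu_y}$, with expectation $\mathbb E_y$. Put

$$
w=(\mu_1-\mu_0)/\Delta,\qquad\sigma^2=A/\kappa.
$$

Then $dP_1/dP_0=e^{\kappa\Delta w^\top z}$, $D=\kappa\sigma\Delta$ and $\sigma D=A\Delta$. For a unit vector $u$, let $\beta(u,x)$ be the Type II error of the test $\mathbf 1\{u^\top z>\tau\}$ of exact level $x$. Thus $\beta^\star=\beta(w,\alpha)$. The basic facts about vMF laws, Lemmas A.6–A.8, are collected in Appendix A.8.

### A.1 Proof of Proposition 3.1

For part 1, $\widehat\tau$ is the $(\lfloor n\alpha\rfloor+1)$-th largest score. Hence $\widehat\alpha$ is distributed as the $(\lfloor n\alpha\rfloor+1)$-th smallest of $n$ uniform variables. For $x>0$, Chernoff's bound and the inequality $e^{-x}\ge(2-x)/(2+x)$ give

$$
\Pr(\widehat\alpha\le\alpha e^{-x})\le\Pr\big(\mathrm{Bin}(n,\alpha e^{-x})\ge n\alpha\big)\le e^{-n\alpha(x-1+e^{-x})}\le e^{-n\alpha x^2/(2+x)}.
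$$

Take $x=3\varepsilon\le3$.

For part 2, let $S$ be a null score and $q=\inf\{\tau:\Pr(S>\tau)\le\alpha\}$. Then $\Pr(S>q)\le\alpha\le\Pr(S\ge q)$. If $\widehat\alpha>\alpha$, then $\widehat\tau<q$, so at most $n\alpha^-$ calibration scores are at least $q$. By Chernoff's bound, this has probability at most $\exp(-n\alpha\varepsilon^2)=e^{-\ell}$. ∎

### A.2 Proof of Theorem 3.2

We use three lemmas, proved in Appendices A.4–A.6.

**Lemma A.1 (Tracking from a Cold Start).** *Let Assumptions 1 and 2 hold, let $\ell\ge1$, and let $1\le t\le\exp(c_0b\kappa A/\lambda)$. For each class $y$, with probability at least $1-e^{-\ell}$,*

$$
\kappa A\,\|\widehat\mu_{y,t}-\mu_{y,t}\|^2\le C\mathcal E_t^2.
$$

**Lemma A.2 (Cost of a Wrong Direction).** *For every unit vector $u$,*

$$
\log\frac{\beta(u,\alpha)}{\beta(w,\alpha)}\le C\Lambda D(1+D)\|u-w\|^2.
$$

**Lemma A.3 (Cost of a Wrong Level).** *For $0<\alpha'\le\alpha$,*

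$$
\log\frac{\beta(w,\alpha')}{\beta(w,\alpha)}\le C(1+D)\log\frac{\alpha}{\alpha'}.
$$

Put $\varepsilon=\sqrt{\ell/(n\alpha)}\le1$ and $\alpha'=\alpha e^{-8\varepsilon}$. For either threshold, $\widehat\alpha\ge\alpha'$ with probability at least $1-e^{-\ell}$. For the threshold (3), this is Proposition 3.1(1). For the conservative threshold, apply that statement at level $\alpha^-\ge\alpha/2$, and use $\alpha^-\ge\alpha e^{-2\sqrt2\varepsilon}$ and $5\sqrt2<8$.

Let $\zeta\in\mathbb R^d$ be any vector, and let $u=\Pi(\mu_1-\mu_0+\zeta)$. Then $\|u-w\|\le2\min\{1,\|\zeta\|/\Delta\}$, so

$$
D\|u-w\|^2\le4\min\{D,\kappa A\|\zeta\|^2/D\}.
$$

If $\widehat\alpha\ge\alpha'$, then $\beta(u,\widehat\alpha)\le\beta(u,\alpha')$. Apply Lemma A.2 at level $\alpha'$, where $1+\log(1/\alpha')/d\le4\Lambda$, and then Lemma A.3. This gives

$$
\log\frac{\beta(u,\widehat\alpha)}{\beta^\star}\le C(1+D)\Big[\Lambda\min\Big\{D,\frac{\kappa A\|\zeta\|^2}{D}\Big\}+\varepsilon\Big]. \tag{5}
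$$

For S2D, $\zeta=(\widehat\mu_1-\mu_1)-(\widehat\mu_0-\mu_0)$. By Lemma A.1, $\kappa A\|\zeta\|^2\le C\mathcal E_t^2$ with probability at least $1-2e^{-\ell}$. The total failure probability is at most $3e^{-\ell}=\delta$. ∎

### A.3 Proof of Theorem 3.3

For the lower bound, keep $\mu_{0,s}=\mu_0$ fixed and write $\Delta=2\sin\chi$ with $\chi\le\pi/3$. For a unit vector $e\perp\mu_0$, set

$$
\mu(e)=\cos(2\chi)\,\mu_0+\sin(2\chi)\,e,\qquad w_e=-\sin\chi\,\mu_0+\cos\chi\,e.
$$

Then $\mu(e)-\mu_0=\Delta w_e$ and $\|\mu(e)-\mu(e')\|\le\Delta\|e-e'\|$. The oracle against $P_{\mu(e)}$ is $\phi_e=\mathbf 1\{w_e^\top z>\tau\}$. By symmetry, neither $\tau$ nor $\beta^\star$ depends on $e$. The next two lemmas are proved in Appendix A.7.

**Lemma A.4.** *Let $\mathbb E_0\phi\le\alpha$ and $p=\mathbb E_0|\phi-\phi_e|$. Against $P_{\mu(e)}$,*

$$
\frac{\beta(\phi)}{\beta^\star}-1\ge c(1+D)\big[\alpha-\mathbb E_0\phi+p\min\{1,Dp\}\big].
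$$

**Lemma A.5.** *For all unit vectors $e,e'\perp\mu_0$, we have $\mathbb E_0|\phi_e-\phi_{e'}|\ge c_\alpha\|e-e'\|$.*

**Step 1: A family of drifting alternatives.** Fix a unit vector $e_0\perp\mu_0$. By a volume comparison, the unit ball of $\{\mu_0,e_0\}^\perp$ contains $N\ge16^{d-2}$ points $u_1,\dots,u_N$ at mutual distance at least $1/16$. For $0\le x\le1/2$, put

$$
e_j(x)=\sqrt{1-x^2\|u_j\|^2}\;e_0+xu_j.
$$

Each of these curves is 2-Lipschitz, and $\|e_j(x)-e_k(x)\|\ge x/16$ for $j\ne k$.

Let $m\ge1$ be the least integer with $\kappa A\nu^2m^2\ge\mathcal E_\star^2/2$, with $m=\infty$ if $\nu=0$. Put $m'=\min\{t,m-1\}$. If $m'\ge1$, then $\kappa A\nu^2m'^2<\mathcal E_\star^2/2$, so the definition of $\mathcal E_\star$ gives $d/(bm')\ge\mathcal E_\star^2/2$. In all cases, $bm'\mathcal E_\star^2\le2d$.

Define $r\in(0,1/2)$ and $r_s$ by

$$
D^2r^2=\tfrac1{32}\min\{\mathcal E_\star^2,D^2,1\},\qquad r_s=r\Big(1-\frac{t-s}{m}\Big)_+.
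$$

The $j$-th path is $\mu_{1,s}=\mu(e_j(r_s))$. Its steps are at most $2\Delta r/m\le\nu$, so it belongs to $\mathcal M$.

**Step 2: The estimation term.** Exactly $m'$ of the times $s<t$ have $r_s>0$. By Lemma A.6(b), the KL divergence of the data law on path $j$ from the data law on the constant path $\mu(e_0)$ is at most

$$
bm'\cdot\tfrac12\kappa A(2\Delta r)^2=2bm'D^2r^2\le d/8\le(d-2)\log2.
$$

Estimate $j$ by choosing the test $\phi_{e_j(r)}$ nearest to $\phi$ in $L^1(P_0)$. By Fano's inequality, on some path $j$ this estimate is wrong with probability at least

$$
1-\frac{(d-2)\log2+\log2}{4(d-2)\log2}\ge\frac12.
$$

When it is wrong, Lemma A.5 and the triangle inequality give $\mathbb E_0|\phi-\phi_{e_j(r)}|\ge c_\alpha r$. Validity gives $\mathbb E_0\phi\le\alpha$ with probability at least $9/10$. Since $Dr\le1$, Lemma A.4 shows that, with probability at least $2/5$,

$$
\frac{\beta(\phi)}{\beta^\star}-1\ge c_\alpha(1+D)Dr^2\ge c_\alpha\min\Big\{1,\ (1+D)\min\Big\{D,\frac{\mathcal E_\star^2}{D}\Big\}\Big\}. \tag{6}
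$$

**Step 3: The calibration term.** Take a constant path $\mu(e)$. Let $Q$ have density $1+n^{-1/2}(\phi_e-\alpha)$ with respect to $P_0$. Then

$$
\mathrm{KL}(Q^{\otimes n}\|P_0^{\otimes n})\le n\,\mathbb E_0\Big(\frac{dQ}{dP_0}-1\Big)^2\le\frac14.
$$

By Pinsker's inequality, the two data laws are within total variation distance $1/\sqrt8$. Apply validity to both $P_0$ and $Q$. With calibration data from $P_0$, the inequalities

$$
\mathbb E_0\phi\le\alpha,\qquad
\mathbb E_0\phi+n^{-1/2}\big(\mathbb E_0[\phi\phi_e]-\alpha\,\mathbb E_0\phi\big)=\mathbb E_Q\phi\le\alpha
$$

hold together with probability at least $4/5-1/\sqrt8>1/3$.

Work on this event, and let $p=\mathbb E_0|\phi-\phi_e|$. If $p\le\alpha/4$, then $\mathbb E_0[\phi\phi_e]\ge3\alpha/4$ and $\alpha\mathbb E_0\phi\le\alpha/2$. Hence $\alpha-\mathbb E_0\phi\ge\alpha/(4\sqrt n)$. If $p>\alpha/4$, then $p\min\{1,Dp\}\ge c_\alpha\min\{1,D\}$. In both cases, Lemma A.4 gives

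$$
\frac{\beta(\phi)}{\beta^\star}-1\ge c_\alpha(1+D)\min\{D,n^{-1/2}\}. \tag{7}
$$

The larger of the lower bounds (6) and (7) is at least $c_\alpha\min\{1,\mathfrak r\}$. Since $\log(1+x)\ge x/2$ on $[0,1]$, part 1 follows.

**Step 4: Attainment.** If $D\le\mathcal E_\star^2/D+n^{-1/2}$, use $\phi\equiv\alpha$ and Lemma A.8. Otherwise, let $m$ attain the minimum that defines $\mathcal E_\star$, and use the direction of

$$
\frac1{mA}\sum_{s=t-m}^{t-1}(\bar z_{1,s}-\bar z_{0,s})=:\mu_{1,t}-\mu_{0,t}+\zeta.
$$

We have $\|\mathbb E\zeta\|\le2\nu m$. By Lemma A.6(b), $\mathbb E\|\zeta-\mathbb E\zeta\|^2\le2d/(bm\kappa A)$. Markov's inequality gives $\kappa A\|\zeta\|^2\le80\mathcal E_\star^2$ with probability at least $19/20$.

Use the conservative threshold with $\ell=\log30$. This procedure is valid by Proposition 3.1(2), and (5) holds with probability at least $29/30$. This proves part 2.

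For part 3, validity again follows from Proposition 3.1(2). The lower bound on $t$ gives $\kappa Ae^{-\lambda t/32}\le\lambda d/b$. If $\lambda=1$, then $d/b\le\kappa A\nu^2\le\mathcal E_\star^2$. If $\lambda<1$, then, with the same minimizing $m$,

$$
\frac{\lambda d}{b}=\frac{\kappa A\nu^2}{\lambda^2}=\Big(\frac d{bm}\Big)^{2/3}(\kappa A\nu^2m^2)^{1/3}\le\mathcal E_\star^2.
$$

In either case, $\mathcal E_t^2\le C\mathcal E_\star^2$. Apply Theorem 3.2 with $\delta=1/10$. Since $n^{-1/2}\le D$, the right side of (4) is at most $C_\alpha\mathfrak r$. ∎

### A.4 Proof of Lemma A.1

In this proof we drop the class index, so subscripts denote time. Put

$$
V_s=1-\widehat\mu_s^\top\mu_s=\tfrac12\|\widehat\mu_s-\mu_s\|^2,\qquad
\xi_s=\bar z_s/A-\mu_s,\qquad\omega^2=\frac1{b\kappa A}.
$$

Dividing the argument of $\Pi$ in (2) by $1-\rho+\rho A$ gives

$$
\widehat\mu_{s+1}=\Pi(x_s+\lambda\xi_s),\qquad x_s=(1-\lambda)\widehat\mu_s+\lambda\mu_s.
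$$

By Lemma A.6(b), $\mathbb E[e^{u^\top\xi_s}\mid\mathcal F_s]\le e^{\omega^2\|u\|^2/2}$. Averaging this over $u\sim N(0,2aI)$ yields

$$
\mathbb E[e^{a\|\xi_s\|^2}\mid\mathcal F_s]\le(1-2a\omega^2)^{-d/2}\le e^{2a\omega^2d}\qquad\text{for }0\le a\omega^2\le\tfrac14. \tag{8}
$$

**Step 1: Contraction far from the target.** Suppose $V_s\le7/4$. Then

$$
\|x_s\|^2=1-2\lambda(1-\lambda)V_s\in[1/8,1].
$$

Let $\varphi$ and $\varphi^+$ be the angles from $\mu_s$ to $\widehat\mu_s$ and to $x_s$. The point $\Pi(x_s)$ lies on the shorter arc from $\widehat\mu_s$ to $\mu_s$, and

$$
\varphi-\varphi^+\ge\sin(\varphi-\varphi^+)=\frac{\lambda\sin\varphi}{\|x_s\|}\ge\lambda\sin\varphi.
$$

By Taylor's theorem,

$$
\cos\varphi^+\ge\cos(\varphi-\lambda\sin\varphi)\ge\cos\varphi+\tfrac\lambda2\sin^2\varphi.
$$

Let $\Psi(x)=1-\mu_s^\top\Pi(x)$. Since $\sin^2\varphi=V_s(2-V_s)\ge V_s/4$, we obtain $\Psi(x_s)\le(1-\lambda/8)V_s$.

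**Step 2: Noise and drift.** We have $\|\nabla\Psi(x_s)\|^2=\sin^2\varphi^+/\|x_s\|^2\le16V_s$. For every $z\in\mathbb R^d$,

$$
\Psi(x_s+z)\le\Psi(x_s)+\nabla\Psi(x_s)^\top z+C\|z\|^2.
$$

For $\|z\|\le1/6$, this holds because the Hessian of $\Psi$ has universally bounded operator norm on $\{\|x\|\ge1/6\}$. For $\|z\|>1/6$, it follows from $0\le\Psi\le2$ and $\|\nabla\Psi(x_s)\|\le3$.

Young's inequality and the drift bound give

$$
V_{s+1}\le(1+\lambda/16)\Psi(x_s+\lambda\xi_s)+9\nu^2/\lambda.
$$

Hence, on $\{V_s\le7/4\}$,

$$
V_{s+1}\le(1-\lambda/16)V_s+\lambda G_s^\top\xi_s+C\lambda^2\|\xi_s\|^2+9\nu^2/\lambda, \tag{9}
$$

where $G_s$ is $\mathcal F_s$-measurable and $\|G_s\|^2\le CV_s$.

**Step 3: Exponential moments.** Let $q=c_1/(\lambda\omega^2)$ for a small universal $c_1>0$. By Cauchy–Schwarz and (8),

$$
\mathbb E\big[e^{q\lambda G_s^\top\xi_s+Cq\lambda^2\|\xi_s\|^2}\mid\mathcal F_s\big]\le\exp\big(q^2\lambda^2\omega^2\|G_s\|^2+2Cq\lambda^2\omega^2d\big).
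$$

For $c_1$ small enough, the first term in the exponent is at most $q\lambda V_s/32$.

Define $\widetilde V_s=V_s\mathbf 1\{V_0,\dots,V_{s-1}\le7/4\}$ and $B=C(\lambda\omega^2d+\nu^2/\lambda^2)$. For a suitable $C$,

$$
\mathbb E[e^{q\widetilde V_{s+1}}\mid\mathcal F_s]\le\exp\big(q(1-\lambda/32)\widetilde V_s+q\lambda B/32\big).
$$

Indeed, this follows from (9) on $\{V_0,\dots,V_s\le7/4\}$, and $\widetilde V_{s+1}=0$ off that event. Jensen's inequality, induction and $V_0\le3/2$ now give

$$
\mathbb E e^{q\widetilde V_s}\le\exp\big(q(\tfrac32e^{-\lambda s/32}+B)\big). \tag{10}
$$

**Step 4: Removing the stopping.** Take $c_0=c_1/16$, so that $t\le e^{q/16}$. If $B>1/8$ or $\ell>q/32$, then $\mathcal E_t^2\ge c\kappa A$, and the lemma holds because $V_t\le2$.

Otherwise, (10) and Markov's inequality give

$$
\Pr(\widetilde V_t\ne V_t)\le\sum_{s<t}\Pr(\widetilde V_s>7/4)\le te^{-q/8}\le e^{-2\ell}.
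$$

They also give $\widetilde V_t\le\frac32e^{-\lambda t/32}+B+2\ell/q$ outside an event of probability $e^{-2\ell}$. This bound is at most $C\mathcal E_t^2/(\kappa A)$, and $2e^{-2\ell}\le e^{-\ell}$. ∎

### A.5 Proof of Lemma A.2

If the angle between $u$ and $w$ exceeds $\pi/6$, the claim follows from Lemma A.8. Otherwise, $u$ lies on an arc

$$
w_\theta=\cos\theta\,w+\sin\theta\,w',\qquad0\le\theta\le\pi/6,
$$

where $w'\perp w$ is a unit vector.

Put $S=w_\theta^\top Z$ and $\beta(\theta)=\beta(w_\theta,\alpha)$. Let $\tau=\tau(\theta)\in(-1,1)$ satisfy $P_0(S>\tau)=\alpha$, and put $R=\sqrt{1-\tau^2}$. Let $a_y,k_y,f_y,g_y,h_y$ be the objects of Lemma A.7 for the pair $(w_\theta,\mu_y)$. Write $\gamma=\gamma_{d-1}$, and let $\mu_y^\perp$ be the component of $\mu_y$ orthogonal to $w_\theta$.

**Step 1: The derivative of the Type II error.** By Lemma A.7(d) and the implicit function theorem, $\tau'(\theta)=\kappa g_0(\tau)\dot w_\theta^\top\mu_0$. A second application of Lemma A.7(d), together with $\dot w_\theta\perp w_\theta$, gives the exact formula

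$$
\beta'(\theta)=\kappa f_1(\tau)\,\dot w_\theta^\top\big(g_0(\tau)\mu_0^\perp-g_1(\tau)\mu_1^\perp\big). \tag{11}
$$

Recall that $g_y(\tau)=R^2\gamma(\kappa R\|\mu_y^\perp\|)$. Label the two classes $i,j$ so that $\|\mu_i^\perp\|\ge\|\mu_j^\perp\|$. Since $\gamma(r)$ decreases and $r\gamma(r)$ increases, at $\tau$ we have

$$
g_i\le g_j,\qquad g_j\|\mu_j^\perp\|\le g_i\|\mu_i^\perp\|.
$$

It follows that

$$
\|g_i\mu_i^\perp-g_j\mu_j^\perp\|\le g_i\|\mu_i^\perp-\mu_j^\perp\|+(g_j-g_i)\|\mu_j^\perp\|\le2g_i\|\mu_i^\perp-\mu_j^\perp\|.
$$

Moreover, $\|\mu_1^\perp-\mu_0^\perp\|=\Delta\sin\theta$. Thus (11) gives

$$
(\log\beta)'(\theta)\le2\kappa\Delta H\sin\theta,\qquad
H:=\frac{f_1(\tau)}{\beta(\theta)}\min\{g_0(\tau),g_1(\tau)\}. \tag{12}
$$

We claim that $H\le C\Lambda\sigma(1+D)$. Given the claim, integrate (12) and use $\kappa\Delta\sigma=D$ and $2(1-\cos\theta)=\|w_\theta-w\|^2$ to obtain the lemma.

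To prove the claim, write $\Delta=2\sin\chi$ with $\chi\in(0,\pi/2]$. The midpoint $(\mu_0+\mu_1)/2$ is orthogonal to $w$ and has norm $\cos\chi$. Therefore

$$
|a_1|\le\sin(\chi+\theta),\qquad a_0\le\sin(\theta-\chi). \tag{13}
$$

Lemma A.7(b) also gives

$$
\frac{f_1(\tau)g_1(\tau)}{\beta(\theta)}=\mathbb E_1[h_1(S)\mid S\le\tau]. \tag{14}
$$

**Step 2: The case $\Delta\le1$ or $\kappa\le d$.** Put $s_1=\mathbb E_1S=Aa_1$. By Lemma A.6(a) and $|s_1|\le|a_1|$,

$$
\kappa\gamma\Big(k_1\sqrt{1-s_1^2}\Big)\le\min\Big\{\frac{\kappa}{d-1},\frac1{1-a_1^2}\Big\}\le4.
$$

For $\Delta\le1$, the last inequality uses (13) and $\chi+\theta\le\pi/3$.

Lemma A.7(c) now gives $|h_1(s)-h_1(s_1)|\le9|s-s_1|$ for all $s$. Since $\mathbb E_1h_1(S)=0$, it follows that $|h_1(s_1)|\le9\sigma$.

For $x>0$, Jensen's inequality and sub-Gaussianity give

$$
\exp\big(x\,\mathbb E_1[\,|S-s_1|\mid S\le\tau]\big)\le\frac{2e^{x^2\sigma^2/2}}{\beta(\theta)}.
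$$

Optimizing over $x$ and using (14), we get

$$
H\le9\sigma\Big(1+\sqrt{2\log(2/\beta(\theta))}\Big)\le C\sigma(1+D).
$$

The last inequality follows from Lemma A.8.

**Step 3: The case $\Delta>1$ and $\kappa>d$.** Here $\sigma D=A\Delta\ge\kappa/(d+\kappa)\ge1/2$, so it suffices to show $H\le C\Lambda$.

By Lemma A.7(c), $g_1(s)\le g_1(\tau)/(1-\tau_+^2)$ for all $s\le\tau$. Since $h_1\le\kappa g_1+1$, (14) gives

$$
\frac{f_1(\tau)}{\beta(\theta)}\le\frac{\kappa}{1-\tau_+^2}+\frac1{g_1(\tau)},
\qquad\text{so}\qquad
H\le1+\frac{\kappa g_0(\tau)}{1-\tau_+^2}.
$$

We bound the last fraction in three cases. In the last two, its denominator is at least $3/4$.

* *Suppose $\tau\ge1/2$.* By (13), $\mathbb E_0S\le0$. Sub-Gaussianity gives $\alpha\le e^{-1/(8\sigma^2)}\le e^{-\kappa/8}$. The fraction is therefore at most $\kappa/(d-1)\le12\Lambda$.
* *Suppose $\tau<1/2$ and $R\le2\|\mu_0^\perp\|$.* The bound $\gamma(r)\le1/r$ gives $\kappa g_0(\tau)\le R/\|\mu_0^\perp\|\le2$.
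* *Suppose $\tau<1/2$ and $R>2\|\mu_0^\perp\|$.* Every unit vector $z$ with $w_\theta^\top z=\tau$ satisfies $\|z-\mu_0\|\ge R-\|\mu_0^\perp\|>R/2$. The connected cap $\{\|z-\mu_0\|\le R/2\}$ thus lies on one side of the threshold. The other side has $P_0$-mass at least $\alpha$. Lemma A.6(c) and Markov's inequality give $\alpha\le2^de^{-\kappa R^2/16}$. Hence $\kappa g_0(\tau)\le\kappa R^2/(d-1)\le24\Lambda$.

This proves the claim. ∎

### A.6 Proof of Lemma A.3

Let $q(x)$ be the upper $x$-quantile of $w^\top Z$ under $P_0$. Then

$$
\beta(w,x)=\int_x^1e^{\kappa\Delta q(s)}\,ds.
$$

Fix $x\le1/2$, and put $a=1/(2(1+D))$. For $s\in[x,(1+a)x]$, we have $\min\{s,1-s\}\ge x/2$. Lemma A.7(a) then gives $|q'(s)|\le2\sqrt{12}\,\sigma/x$. On this interval,

$$
\kappa\Delta\big(q(x)-q(s)\big)\le2\sqrt{12}\,Da\le\sqrt{12}.
$$

Therefore $\beta(w,x)\ge ax\,e^{-\sqrt{12}}e^{\kappa\Delta q(x)}$, which gives

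$$
-\partial_x\log\beta(w,x)\le C(1+D)/x.
$$

Integrate from $\alpha'$ to $\alpha$. ∎

### A.7 Proofs of Lemmas A.4 and A.5

Let $S=w_e^\top Z$, and let $f,g$ be as in Lemma A.7 for the pair $(w_e,\mu_0)$. By Lemma A.6(b), $\mathrm{Var}_0(S)\ge\sigma^2\cos^2\chi\ge\sigma^2/4$. Hence $f\le2/\sigma$ by Lemma A.7(a).

*Proof of Lemma A.4.* Put $L=e^{\kappa\Delta S}$ and $K=e^{\kappa\Delta\tau}$. The usual Neyman–Pearson identity reads

$$
\beta(\phi)-\beta^\star=\mathbb E_0[L(\phi_e-\phi)]=K(\alpha-\mathbb E_0\phi)+\mathbb E_0\big[|L-K|\,|\phi-\phi_e|\big].
$$

The set $\{|S-\tau|\le p\sigma/8\}$ has $P_0$-mass at most $p/2$. Outside it, $|L-K|\ge K(1-e^{-Dp/8})$. The last expectation is therefore at least $cKp\min\{1,Dp\}$. Finally,

$$
\beta^\star=\int_{-1}^\tau e^{\kappa\Delta s}f(s)\,ds\le K\min\{1,2/D\}\le\frac{3K}{1+D}.
$$

Dividing by $\beta^\star$ proves the lemma. ∎

*Proof of Lemma A.5.* We first show that $1-\tau^2\ge c_\alpha$. Both sides of $\tau$ have mass at least $\alpha$, so Chebyshev's inequality and $f\le2/\sigma$ give

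$$
|\tau|\le\sqrt3/2+\sigma/\sqrt\alpha,\qquad1-|\tau|\ge\alpha\sigma/2.
$$

Use the first bound if $\sigma\le\sqrt\alpha/10$, and the second otherwise.

By Lemma A.6(a), $g(\tau)\ge(1-\tau^2)/(d+\kappa)\ge c_\alpha\sigma^2$. By Lemma A.7(a), $f(\tau)\ge\alpha/(\sqrt{12}\sigma)$. Thus $f(\tau)g(\tau)\ge c_\alpha\sigma$.

By symmetry, $\mathbb E_0|\phi_e-\phi_{e'}|=p(\varphi)$ depends only on the angle $\varphi$ between $e$ and $e'$. Lemma A.7(b) and Cauchy–Schwarz give

$$
f(\tau)g(\tau)\cos\chi\,(1-\cos\varphi)=\mathbb E_0\big[(\phi_e-\phi_{e'})\,e^\top Z\big]\le\sigma\sqrt{p(\varphi)}.
$$

Hence $p\ge c_\alpha$ on $[\pi/2,\pi]$.

For general $\varphi\in(0,\pi]$, let $j=\lceil\pi/(2\varphi)\rceil$, so that $j\varphi\in[\pi/2,\pi]$. The triangle inequality along a great circle gives $p(\varphi)\ge p(j\varphi)/j\ge c_\alpha\varphi/\pi$. Since $\varphi\ge\|e-e'\|$, the lemma follows. ∎

### A.8 Useful Lemmas

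For $j\ge2$, let $M_j(r)=\mathbb Ee^{rU_1}$, where $U$ is uniform on $\mathbb S^{j-1}$. Put

$$
A_j=M_j'/M_j=I_{j/2}/I_{j/2-1},\qquad\gamma_j(r)=A_j(r)/r,\qquad\gamma_j(0)=1/j.
$$

In this notation, $\sigma^2=\gamma_d(\kappa)$. The moment formulas and the tangent–normal decomposition used below are classical [17].

**Lemma A.6.** *Let $Z\sim P_\mu$.*

*(a) $A_j$ is increasing, $\gamma_j$ is decreasing, and $1/(j+r)\le\gamma_j(r)\le1/\max\{j,r\}$. The map $x\mapsto\log M_j(\sqrt x)$ is increasing and concave.*

*(b) We have $\mathrm{Cov}(Z)=\sigma^2(I-\mu\mu^\top)+A_d'(\kappa)\mu\mu^\top\preceq\sigma^2I$, and for all $u\in\mathbb R^d$,*

$$
\mathbb Ee^{u^\top(Z-A\mu)}\le e^{\sigma^2\|u\|^2/2},\qquad
\mathrm{KL}(P_\mu\|P_{\mu'})=\tfrac12\kappa A\|\mu-\mu'\|^2.
$$

*(c) $\mathbb Ee^{\kappa\|Z-\mu\|^2/4}\le2^d$.*

*Proof.* (a) The number $A_j(r)\in[0,1)$ is the mean of a tilted coordinate, and $A_j'(r)>0$ is its variance. The Bessel recurrence $I_{j/2-1}-I_{j/2+1}=(j/r)I_{j/2}$ gives $\gamma_j(r)=1/(j+rA_{j+2}(r))$. The monotonicity and the bounds follow. The derivative of $\log M_j(\sqrt x)$ is $\gamma_j(\sqrt x)/2$, which is positive and decreasing.

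(b) The covariance is the Hessian of $\log M_d(\|x\|)$ at $\kappa\mu$, and $A_d'\le\gamma_d$ because $\gamma_d$ decreases. By the concavity in (a),

$$
\log\mathbb Ee^{u^\top Z}=\log\frac{M_d(\|\kappa\mu+u\|)}{M_d(\kappa)}\le\frac{\sigma^2}2\big(2\kappa\mu^\top u+\|u\|^2\big).
$$

The divergence equals $\kappa(\mu-\mu')^\top A\mu$.

(c) The expectation equals

$$
e^{\kappa/2}\frac{M_d(\kappa/2)}{M_d(\kappa)}=\exp\int_{\kappa/2}^\kappa(1-A_d(r))\,dr,
$$

and $1-A_d(r)\le d/r$ by (a). ∎

**Lemma A.7.** *Let $Z\sim P_\mu$, let $u$ be a unit vector, and let $f$ be the density of $S=u^\top Z$. Put $a=u^\top\mu$, $k=\kappa\sqrt{1-a^2}$, and*

$$
g(s)=(1-s^2)\,\gamma_{d-1}\big(k\sqrt{1-s^2}\big),\qquad h(s)=\kappa a\,g(s)-s.
$$

*The following hold for $s,s',\tau\in(-1,1)$.*

*(a) $f\le\mathrm{Var}(S)^{-1/2}$, and $f(\tau)\ge\min\{\Pr(S\le\tau),\Pr(S>\tau)\}/(\sqrt{12}\,\sigma)$.*

*(b) $f(\tau)g(\tau)=\mathbb E[h(S)\mathbf 1\{S\le\tau\}]$ and $\mathbb Eh(S)=0$. The vector $\mathbb E[Z\mathbf 1\{S\le\tau\}]+f(\tau)g(\tau)u$ is a multiple of $\mu$.*

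*(c) As $|s|$ grows, $g(s)$ is nonincreasing and $g(s)/(1-s^2)$ is nondecreasing. Also,*

$$
|g(s)-g(s')|\le2\gamma_{d-1}\big(k\sqrt{1-s'^2}\big)\,|s-s'|.
$$

*(d) If $u$ moves along a great circle with velocity $\dot u$, the derivative of $\Pr(u^\top Z\le\tau)$ is $-\kappa f(\tau)g(\tau)\,\dot u^\top\mu$.*

*Proof.* Write $M=M_{d-1}$ and $r=k\sqrt{1-s^2}$. Integrating over the slice $\{u^\top z=s\}$ gives

$$
f(s)=C_f(1-s^2)^{(d-3)/2}e^{\kappa as}M(r)
$$

for a normalizing constant $C_f$. Given $S=s$, the vector $(Z-su)/\sqrt{1-s^2}$ is vMF on the unit sphere of $u^\perp$, with natural parameter $\kappa\sqrt{1-s^2}(\mu-au)$. Hence

$$
\mathbb E[Z\mid S=s]=su+\kappa g(s)(\mu-au)=\kappa g(s)\mu-h(s)u. \tag{15}
$$

(a) Since $d\ge3$, Lemma A.6(a) shows that $f$ is log-concave. A log-concave density on $\mathbb R$ with variance one is bounded by one [18, Lemma 5.5]. Rescaling gives the upper bound.

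Let $F$ be the distribution function of $S$. The function $f\circ F^{-1}$ has nonincreasing derivative $(\log f)'\circ F^{-1}$, so it is concave on $(0,1)$. Being nonnegative, it satisfies $f(F^{-1}(x))\ge\min\{x,1-x\}\sup f$. Among densities with a given supremum, a uniform density has the least variance. Thus $\sup f\ge(12\,\mathrm{Var}(S))^{-1/2}\ge1/(\sqrt{12}\sigma)$.

(b) The function $M(\|x\|)$ on $\mathbb R^{d-1}$ equals its own Laplacian, so $(r^{d-2}M'(r))'=r^{d-2}M(r)$. For $k>0$,

$$
f(s)g(s)=C_fk^{1-d}e^{\kappa as}r^{d-2}M'(r),\qquad\frac{dr}{ds}=-\frac{k^2s}{r}.
$$

Differentiating gives $(fg)'=(\kappa ag-s)f=hf$. For $k=0$, the same identity follows directly from $g=(1-s^2)/(d-1)$. Since $fg$ vanishes at $\pm1$, integration proves the first two statements. Integrating (15) proves the third.

(c) Put $x=1-s^2$. By Lemma A.6(a), $G(x)=x\gamma_{d-1}(k\sqrt x)$ is nondecreasing and $G(x)/x$ is nonincreasing. These two properties imply

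$$
|G(x)-G(x')|\le\frac{G(x')}{x'}|x-x'|.
$$

Finally, $|x-x'|\le2|s-s'|$.

(d) Rotating $u$ has the same effect as rotating $\mu$ in the opposite direction. The resulting velocity satisfies $\dot\mu\perp\mu$ and $\dot\mu^\top u=\dot u^\top\mu$. The normalizing constant of $P_\mu$ does not change, so the derivative is $\kappa\dot\mu^\top\mathbb E[Z\mathbf 1\{S\le\tau\}]$. Now apply (b). ∎

**Lemma A.8.** *Every test with $\mathbb E_0\phi=\alpha$ satisfies*

$$
\beta(\phi)\ge\tfrac14e^{-D^2},\qquad\log\big(\beta(\phi)/\beta^\star\big)\le CD(1+D).
$$

*Proof.* The data-processing inequality gives

$$
D^2/2=\mathrm{KL}(P_0\|P_1)\ge(1-\alpha)\log(1/\beta(\phi))-\log2.
$$

Since $\alpha\le1/2$, the first bound follows. Applied to the oracle, it proves the second bound for $D\ge1$.

For $D\le1$, Pinsker's inequality places both $\beta(\phi)$ and $\beta^\star$ within $D/2$ of $1-\alpha$. Hence $\beta(\phi)/\beta^\star-1\le4eD$, and the second bound follows. ∎
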